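# Regression in quotient metric spaces beyond finite dimensional model spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient linear regression fits a linear predictor in a Hilbert space to responses that are defined only up to the action of a group $G$ of isometries. Steyer, Stöcker and Greven showed that a best predictor exists if the model space is finite dimensional, the response is bounded and the covariate space is compact. We determine exactly how far finite dimensionality can be relaxed. Let $G$ be any group of linear isometries, $B$ a closed space of coefficients and $S$ a subgroup preserving $B$. Then all closed convex $S$-invariant models have minimizers if and only if finite products of $G$-orbits, projected to $B$, are totally bounded modulo $S$. Under this condition, moment assumptions suffice, and least squares and sieve estimators approach the set of minimizers almost surely. For unrestricted coefficients and $S=G$, the condition says that $G$ is Roelcke precompact. For elastic curves, it holds only if $B$ is finite dimensional. For shift-type groups, which are not Roelcke precompact, we show that the full linear model is always solvable precisely when optimal alignments always exist.

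## 1 Introduction: Regression for quotients of Hilbert spaces

Least squares regression with responses in a Hilbert space is an orthogonal projection, so a best predictor exists in every closed convex model space, whatever its dimension. Many responses, however, are only defined up to a transformation, such as the relabeling of a network, the shift of a signal or the re-parametrization of a curve (Srivastava and Klassen, 2016). Each observation then has to be aligned to its prediction. The resulting risk need be neither convex nor weakly lower semicontinuous, and it is no longer clear that the target of estimation exists.

Steyer, Stöcker and Greven (2023) formulate this problem for a Hilbert space $\mathcal Y$ and a general group $G$ of isometries, with the network regression of Calissano et al. (2022) as a special case. Their Theorem 2.13 gives a minimizer over any finite dimensional space of continuous predictors, provided that the response is bounded and the covariate has full support in a compact set. They also obtain existence for closed, totally bounded model spaces. Their consistency result is of the type of Ziezold (1977): accumulation points of the estimators are minimizers, but there need not be any.

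Work on infinite dimensional problems has mostly concerned unconditional means. Jaffe (2024) proves existence and strong laws for Fréchet means in metric spaces with a suitable weak convergence. He covers quotients by compact groups and points out that his result on quotients does not directly apply to infinite dimensional groups. Particular spaces have been treated with optimal transport, including Gromov–Wasserstein barycenters of finitely many spaces (Beier et al., 2022) and Wasserstein barycenters with signed weights over a Hilbert space (Tornabene et al., 2024). Elsewhere, existence is a hypothesis. This is the case in the bias bounds of Devilliers et al. (2017) for general Hilbert quotients and in the elastic kernel regression of Matteo et al. (2026). The hypothesis is not harmless, since means can fail to exist even on a Hilbert sphere (Tavakoli, 2026).

We replace finite dimensionality by a condition that is necessary and sufficient, for every group of linear isometries (Theorem 2.3). It involves the space $B$ of coefficients and a group $S$ of symmetries of the model, since a minimizing sequence only has to converge after symmetries have been applied to it. Sufficiency rests on a compactness principle that Regts and Schrijver (2016) abstracted from the theory of graph limits (Lovász and Szegedy, 2007), which we adapt to projected orbits. For necessity, we turn an arbitrary failure of the condition into a convex model and a finite sample without a least squares fit. If no symmetry is required, a linear model and two observations are enough.

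Section 2 states the existence and consistency theorems and evaluates the condition for unrestricted coefficients and for elastic curves. Section 3 treats the full linear model for shift-type groups, and Section 4 concludes. All proofs are collected in Appendix A.

## 2 Quotient regression in infinite dimensions and the particular case of elastic curves

Throughout, $\mathcal Y$ is a separable real Hilbert space and $G$ is a group of linear isometries of $\mathcal Y$. Groups act diagonally on products, and pointwise on $\mathcal Y$-valued functions. We write $[y]$ for the closure of the orbit $Gy$ and put

$$
\sigma(u,y)=\sup_{g\in G}\langle u,gy\rangle,\qquad \nu(u,y)=\sup_{g\in G}|\langle u,gy\rangle| .
$$

The quotient distance satisfies

$$
\operatorname d_G([u],[y])^2=\inf_{g\in G}\|u-gy\|^2=\|u\|^2+\|y\|^2-2\sigma(u,y).
$$

The function $\nu$ is a seminorm in each argument, and

$$
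|\sigma(u,y)-\sigma(u',y)|\le \nu(u-u',y)\le\|u-u'\|\,\|y\|. \tag{1}
$$

### 2.1 Model spaces with symmetries

Fix a closed subspace $B\subseteq\mathcal Y$ with orthogonal projection $\pi$, and a subgroup $S\subseteq G$ with $sB=B$ for all $s\in S$. Then $\pi$ commutes with $S$. The choice $S=\{\mathrm{id}\}$ is always allowed.

**Definition 2.1 (Model space with symmetries).** Let $\mathcal X$ be a measurable space and $(X,Y)$ a random element of $\mathcal X\times\mathcal Y$. Let $z_1,\dots,z_p:\mathcal X\to\mathbb R$ be measurable, and let $\Phi_0$ be a finite dimensional $S$-invariant space of measurable maps $\mathcal X\to\mathcal Y$. Assume that

$$
z_j(X)^2,\qquad |z_j(X)|\,\|Y\|,\qquad \|\varphi_0(X)\|^2,\qquad \|\varphi_0(X)\|\,\|Y\| \tag{2}
$$

are integrable for all $j$ and all $\varphi_0\in\Phi_0$. Consider the Hilbert space

$$
\mathcal L=\Big\{\varphi_0+\sum_{j=1}^p z_j\beta_j:\ \varphi_0\in\Phi_0,\ \beta_j\in B\Big\},\qquad \|\varphi\|_{\mathcal L}^2=\mathbb E\|\varphi(X)\|^2,
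$$

in which almost surely equal functions are identified. A *$(B,S)$-model* is a nonempty, $S$-invariant, weakly sequentially closed set $\Phi\subseteq\mathcal L$. Its risk is

$$
\Psi(\varphi)=\mathbb E\big(\operatorname d_G([Y],[\varphi(X)])^2-\|Y\|^2\big)=\|\varphi\|_{\mathcal L}^2-2\,\mathbb E\,\sigma(\varphi(X),Y).
$$

Subtracting $\|Y\|^2$ does not change the minimizers if $Y$ has a second moment, and lets us do without one. Affine predictors correspond to $\Phi_0=\{0\}$ and the features $1,x_1,\dots,x_k$. Every nonempty closed convex $S$-invariant subset of $\mathcal L$ is a model. So are some nonconvex sets, such as those defined by a bound on the rank of the coefficients.

**Definition 2.2 (Admissible pair).** A set $A\subseteq\mathcal Y^n$ is *totally bounded modulo $S$* if it is totally bounded for the pseudometric $\inf_{s\in S}\|a-sa'\|$. The pair $(B,S)$ is *admissible* for $G$ if

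$$
\pi Gy_1\times\dots\times\pi Gy_n
$$

is totally bounded modulo $S$ for all $n$ and all $y_1,\dots,y_n\in\mathcal Y$.

Note that the $n$ factors are moved by separate elements of $G$, whereas a single element of $S$ acts on all of them.

### 2.2 Existence and consistency

**Theorem 2.3 (Existence).** *The following statements are equivalent.*

1. *The pair $(B,S)$ is admissible.*
2. *For every $(X,Y)$ and every $(B,S)$-model $\Phi$, the risk $\Psi$ attains its minimum on $\Phi$.*
3. *For every $k$, every finite sample $(x_i,y_i)\in\mathbb R^k\times\mathcal Y$ whose design matrix with intercept has rank $k+1$, and every nonempty closed convex $S$-invariant set $\Theta\subseteq B^{k+1}$, the function*
$$
(\beta_0,\dots,\beta_k)\mapsto\sum_i \operatorname d_G\Big([y_i],\Big[\beta_0+\sum_{j=1}^k\beta_jx_{i,j}\Big]\Big)^2
$$
*attains its minimum on $\Theta$.*

*If they hold, every minimizing sequence in statement 2 has a subsequence $(\varphi_m)$ for which there are $s_m\in S$ such that $s_m\varphi_m$ converges in $\mathcal L$ to a minimizer. If $S=\{\mathrm{id}\}$, they are also equivalent to the following statement.*

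4. *Statement 3 holds for $k=1$, samples of size two and closed linear subspaces $\Theta$.*

The proof is in Appendices A.2 and A.3.

Taking $B=\{0\}$ and $S=\{\mathrm{id}\}$ recovers Theorem 2.13 of Steyer et al. (2023) for separable $\mathcal Y$, with (2) in place of their boundedness, compactness, continuity and support assumptions. They do not explicitly require linear isometries. We read their assumption that $[Y]$ is bounded as saying that the orbits of the responses lie in a ball. The circumcenter of such an orbit is fixed by $G$, and moving the origin there makes the action linear. Their model space becomes a finite dimensional affine space, which Definition 2.1 allows.

For $S=\{\mathrm{id}\}$, admissibility means that every projected orbit $\pi Gy$ is relatively compact. This can happen for infinite dimensional $B$ even if $G$ is not compact. For example, let $G$ be the translations on $\mathbb L_2(\mathbb R)$, and let $B$ be the closed span of the indicators of $[2^m,2^{m+1})$, $m\ge0$. If $y$ is integrable, the $m$-th orthonormal coordinate of $\pi gy$ is bounded by $2^{-m/2}\|y\|_{\mathbb L_1}$. Hence $\pi Gy$ is relatively compact, and this extends to all $y$ by density.

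Admissibility enters through the next lemma. Call a bounded sequence $(r_m)$ in $\mathcal Y$ *$G$-null* if $\nu(r_m,y)\to0$ for every $y\in\mathcal Y$. Such a sequence converges weakly to zero.

**Lemma 2.4 (Compactness modulo symmetries).** *Let $(B,S)$ be admissible. Every bounded sequence in $B^p$ has a subsequence $(\beta_m)$ for which there are $s_m\in S$ and $\beta\in B^p$ such that all components of $s_m\beta_m-\beta$ are $G$-null.*

This is a variant of Theorem 1 of Regts and Schrijver (2016), and the proof in Appendix A.1 follows theirs. The lemma also yields consistency in the sense of Bhattacharya and Patrangenaru (2003), which is stronger than that of Ziezold. For independent copies $(X_i,Y_i)$ of $(X,Y)$, put

$$
\Psi_n(\varphi)=\frac1n\sum_{i=1}^n\big(\operatorname d_G([Y_i],[\varphi(X_i)])^2-\|Y_i\|^2\big).
$$

**Theorem 2.5 (Consistency).** *Let $(B,S)$ be admissible, let $\Phi$ be a $(B,S)$-model, and let $\Phi^*$ be the set of minimizers of $\Psi$ on $\Phi$. With probability one, the following hold.*

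1. *For all large $n$, the function $\Psi_n$ attains its minimum on $\Phi$.*
2. *Let $\Phi_n\subseteq\Phi$ be any sets with $\operatorname{dist}(\varphi,\Phi_n)\to0$ for every $\varphi\in\Phi$, and let $\hat\varphi_n\in\Phi_n$ satisfy $\Psi_n(\hat\varphi_n)\le\inf_{\Phi_n}\Psi_n+o(1)$. Then*
$$
\inf_{\varphi^*\in\Phi^*}\|\hat\varphi_n-\varphi^*\|_{\mathcal L}\to0 .
$$

The proof is in Appendix A.4. The choice $\Phi_n=\Phi$ gives the least squares estimator. Finite dimensional sieves $\Phi_n$ may depend on the data and may grow at any rate.

### 2.3 Quotient linear models with unrestricted coefficients

Now take $B=\mathcal Y$ and $S=G$, and give $G$ the strong operator topology. A topological group is *Roelcke precompact* if for every neighborhood $U$ of the identity there is a finite set $F$ such that $UFU$ is the whole group.

**Corollary 2.6 (Unrestricted coefficients).** *The risk attains its minimum for every $(X,Y)$ and every closed convex $(\mathcal Y,G)$-model if and only if $G$ is Roelcke precompact. In this case, existence and consistency hold for all $(\mathcal Y,G)$-models. In particular, they hold for the space of all affine maps $\mathbb R^k\to\mathcal Y$ whenever $\mathbb E|X|^2<\infty$ and $\mathbb E\big((1+|X|)\|Y\|\big)<\infty$.*

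The link between Roelcke precompactness and products of orbits is known (Ben Yaacov and Tsankov, 2016, Theorem 2.4, where part of it is credited to Rosendal). Appendix A.5 recalls the argument.

Compact groups are Roelcke precompact. So are the group of all permutations of $\mathbb N$, the orthogonal group of a separable Hilbert space and the group of measure preserving transformations of $[0,1]$ (see Ben Yaacov and Tsankov, 2016, Section 2.2). The property passes to images under continuous homomorphisms, so the corollary applies to every continuous orthogonal representation of these groups. It therefore covers regression with the following responses:

- unlabeled weighted networks with no bound on the number of nodes, that is, $\ell_2(\mathbb N^2)$ modulo permutations of $\mathbb N$;
- graphons and kernels of higher order, that is, $\mathbb L_2([0,1]^r)$ modulo measure preserving transformations of $[0,1]$;
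- covariance operators, represented by Hilbert–Schmidt factors modulo right multiplication by orthogonal operators.

### 2.4 Elastic curves in the SRV framework

In the square-root-velocity (SRV) framework, $q\in\mathbb L_2=\mathbb L_2([0,1],\mathbb R^d)$ represents the curve $t\mapsto\int_0^tq|q|$. The group $\Gamma$ of increasing diffeomorphisms of $[0,1]$ acts by $q\mapsto(q\circ\gamma)\sqrt{\dot\gamma}$. Here no choice of symmetries allows an infinite dimensional coefficient space.

**Corollary 2.7 (Sharpness for elastic curves).** *Let $d\ge1$ and $G=\Gamma$. A pair $(B,S)$ is admissible if and only if $\dim B<\infty$. In particular, for every infinite dimensional closed $B\subseteq\mathbb L_2$ there are two observations and a closed linear space of affine predictors with coefficients in $B$ that contains no least squares fit.*

The proof is in Appendix A.6. In these examples the response is bounded and the covariate is uniform on $\{0,1\}$. They thus satisfy every hypothesis of the theorem of Steyer et al. (2023) except finite dimensionality.

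## 3 Extensions to shift-type groups

When admissibility fails, some convex model has no minimizer, but a particular model may still have one. We examine the full linear model for a second class of groups.

We say that $G$ is of *shift type* if some sequence in $G$ tends to $0$ in the weak operator topology, and every sequence in $G$ has a subsequence that either tends weakly to $0$ or converges strongly to an element of $G$. Translations and rigid motions acting on $\mathbb L_2(\mathbb R^d)$ are examples. Shift-type groups are locally compact and not compact, so they are not Roelcke precompact. We allow responses in $\mathcal Y^m$, that is, with $m$ channels that are transformed jointly.

**Theorem 3.1 (Existence for shift-type groups).** *If $G$ is of shift type, the following statements are equivalent.*

1. *For every $m$, every $(X,Y)$ with $Y\in\mathcal Y^m$ and all features $z_1,\dots,z_p$ satisfying (2), the risk attains its minimum on $\{\sum_jz_j\beta_j:\beta_j\in\mathcal Y^m\}$.*
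2. *For every $m$, any two points of $\mathcal Y^m/G$ have a Fréchet mean.*
3. *For every $m$ and all $u,v\in\mathcal Y^m$, the infimum $\inf_{g\in G}\|u-gv\|$ is attained.*
4. *For every $m$ and all $u,v\in\mathcal Y^m$, there is $g\in G$ with $\langle u,gv\rangle\ge0$.*

The proof is in Appendix A.7. It uses a profile decomposition from concentration compactness theory (see Tintarev, 2013, Theorem 3.2). A minimizing sequence may split into infinitely many pieces that drift apart, and statement 4 allows us to reassemble them without increasing the risk.

Statement 4 holds if $-\mathrm{id}\in G$, as for signals observed up to shift and sign. It also holds for translations of signals on $\mathbb R$ whose Fourier transforms vanish on a fixed neighborhood of zero, because $\langle u,gv\rangle$ then has mean zero under a suitably scaled Fejér density. It fails for translations on all of $\mathbb L_2(\mathbb R)$, as any $u=-v>0$ shows.

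## 4 Conclusion and Outlook

Existence across the convex invariant quotient regression models is governed by one property of the projected orbits, and the same property gives strong consistency. It allows unrestricted coefficients for the large relabeling and rotation groups. For elastic curves, it shows that a guarantee covering all linear models with coefficients in a given space requires that space to be finite dimensional.

The necessity part of Theorem 2.3 concerns this whole class of models. For the single model of all affine predictors, our results cover Roelcke precompact groups and shift-type groups. They do not give a criterion for every group, and they make no claim about this model for $\Gamma$. Uniqueness and rates of convergence are also outside their scope.

## A Proofs and Computations

Total boundedness modulo $S$ passes to subsets, finite unions and images under $S$-equivariant Lipschitz maps. It also holds for any set that lies, for each $\varepsilon>0$, within $\varepsilon$ of a set with this property. If it fails for $A$, there are $\delta>0$ and a sequence $(a_m)$ in $A$ with $\|a_m-sa_l\|\ge\delta$ for all $l\ne m$ and all $s\in S$. We call such a sequence *separated*.

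### A.1 Proof of Lemma 2.4

We may assume $\|\beta_m\|\le1$. Let $(y_i)_{i\ge1}$ be dense in the unit ball of $\mathcal Y$. Let $R\subseteq B^p$ consist of $0$ and all vectors that have one component of the form $\pm i^{-1}\pi gy_i$, with $i\ge1$ and $g\in G$, and all other components zero.

The set $R$ is symmetric, $S$-invariant and contained in the unit ball. Each power $R^n$ is totally bounded modulo $S$. Indeed, vectors with $i>1/\varepsilon$ are within $\varepsilon$ of $0$, and admissibility applies to each of the finitely many remaining choices of indices, signs and positions.

The seminorm $|u|_R=\sup_{c\in R}\langle u,c\rangle$ is $S$-invariant, weakly lower semicontinuous and at most $\|u\|$. Each component $u_j$ of $u\in B^p$ satisfies $\nu(u_j,y_i)\le i|u|_R$. By density of the $y_i$, it is therefore enough to achieve $|s_m\beta_m-\beta|_R\to0$.

We use the greedy approximation of Frieze and Kannan (1999). Put

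$$
D_k=\{k^{-1}(c_1+\dots+c_{k^2}):c_1,\dots,c_{k^2}\in R\}.
$$

If $c\in R$ and $\langle r,c\rangle>1/k$, then $\|r-c/k\|^2<\|r\|^2-1/k^2$. Starting from $r=\beta_m$, such a subtraction is possible at most $k^2$ times. Hence there is $u_{m,k}\in D_k$ with $|\beta_m-u_{m,k}|_R\le1/k$.

Equip $(B^p)^{\mathbb N}$ with the complete $S$-invariant metric $\sum_k2^{-k}\min(1,\|u_k-u_k'\|)$. Each finite product $D_1\times\dots\times D_k$ is an equivariant Lipschitz image of a power of $R$. Thus $\prod_kD_k$ is totally bounded for the induced quotient pseudometric.

Pass to a subsequence along which consecutive points $(u_{m,k})_k$ have quotient distance less than $2^{-m}$. Choose $s_m\in S$ successively so that consecutive points $(s_mu_{m,k})_k$ have distance less than $2^{-m}$. By completeness, there are $u_k$ with $s_mu_{m,k}\to u_k$ in norm for every $k$.

Along a further subsequence, $s_m\beta_m\rightharpoonup\beta\in B^p$. Weak lower semicontinuity gives $|\beta-u_k|_R\le1/k$. Therefore $\limsup_m|s_m\beta_m-\beta|_R\le2/k$ for every $k$. ∎

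### A.2 Proof of Theorem 2.3: sufficiency

We first choose coordinates. Discard features that are almost surely linear combinations of the others, and make the remaining $z_j(X)$ orthonormal. Then $\mathcal L_1=\{\sum_jz_j\beta_j:\beta_j\in B\}$ is isometric to $B^p$. Its orthogonal complement $\mathcal L_0$ in $\mathcal L$ is finite dimensional and $S$-invariant. Let $f_1,\dots,f_q$ be an orthonormal basis of $\mathcal L_0$.

This reduction uses finitely many almost sure identities. Outside a single null set of covariate values, every $\varphi\in\mathcal L$ therefore agrees with its expansion $\sum_i\theta_if_i+\sum_jz_j\beta_j$. We delete this null set. Then

$$
\|\varphi(x)\|\le\kappa(x)\|\varphi\|_{\mathcal L},\qquad \kappa^2=\sum_i\|f_i\|^2+\sum_jz_j^2,
$$

and $C_0=\mathbb E(\kappa(X)\|Y\|)$ is finite by (2). In particular, $\Psi(\varphi)\ge\|\varphi\|_{\mathcal L}^2-2C_0\|\varphi\|_{\mathcal L}$. So $\Psi$ is bounded below and minimizing sequences are bounded.

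Assume statement 1, and let $(\varphi_m)$ be any bounded sequence in $\Phi$. Apply Lemma 2.4 to the components in $\mathcal L_1$, and then the Bolzano–Weierstrass theorem to the components of $s_m\varphi_m$ in $\mathcal L_0$. Along a subsequence, we obtain

$$
s_m\varphi_m=\varphi+\psi_m+\sum_jz_jr_{m,j},\qquad \psi_m\to0\text{ in }\mathcal L_0,\qquad (r_{m,j})_m\ \text{ is $G$-null for each } j. \tag{3}
$$

Hence $s_m\varphi_m\rightharpoonup\varphi$, and so $\varphi\in\Phi$. By (1),

$$
|\sigma(s_m\varphi_m(x),y)-\sigma(\varphi(x),y)|\le\kappa(x)\|y\|\,\|\psi_m\|_{\mathcal L}+\sum_j\nu(r_{m,j},z_j(x)y). \tag{4}
$$

The right side tends to zero pointwise and is bounded by a constant times $\kappa(x)\|y\|$. By dominated convergence, the cross term of the risk converges. (Tornabene et al. (2024) isolate the cross term in the same way in Wasserstein space.) Weak convergence gives

$$
\|s_m\varphi_m\|_{\mathcal L}^2=\|\varphi\|_{\mathcal L}^2+\|s_m\varphi_m-\varphi\|_{\mathcal L}^2+o(1).
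$$

Since $\Psi$ is $S$-invariant, we conclude that

$$
\Psi(\varphi_m)=\Psi(\varphi)+\|s_m\varphi_m-\varphi\|_{\mathcal L}^2+o(1).
$$

For a minimizing sequence, this forces $\Psi(\varphi)=\inf_\Phi\Psi$ and $s_m\varphi_m\to\varphi$. This proves statement 2 and the assertion on minimizing sequences.

Statement 3 is a special case of statement 2 for the empirical distribution, because full rank makes $\|\cdot\|_{\mathcal L}$ equivalent to the norm of $B^{k+1}$. For $S=\{\mathrm{id}\}$, statement 4 is a special case of statement 3. ∎

### A.3 Proof of Theorem 2.3: necessity

Suppose that $(B,S)$ is not admissible. We use $n$ observations whose covariates are the origin and the standard basis vectors of $\mathbb R^{n-1}$. The map from coefficients to fitted values is then an $S$-equivariant linear homeomorphism of $B^n$. It is therefore enough to find responses $y_i$ and a nonempty closed convex $S$-invariant set $\Theta\subseteq B^n$ on which

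$$
L(u_1,\dots,u_n)=\sum_{i=1}^n\operatorname d_G([y_i],[u_i])^2
$$

has no minimum. We distinguish two cases, and then treat statement 4.

**Case 1: some product $Sb_1\times\dots\times Sb_n$ with $b_i\in B$ is not totally bounded modulo $S$.**

Take a separated sequence $(f_m)$ in this product. All its terms have the same norm $r>0$. Put

$$
A=\bigcup_{m\ge1}(1-1/m)Sf_m,\qquad\Theta=\overline{\operatorname{conv}}\,A,\qquad y_i=b_i .
$$

Since $L((1-1/m)f_m)\le r^2/m^2$, the infimum of $L$ on $\Theta$ is zero.

Suppose that $L(u)=0$ for some $u\in\Theta$. Then $\|u_i\|=\|b_i\|$ for all $i$, so $\|u\|=r$. As $u\in\overline{\operatorname{conv}}\,A$ and $A$ lies in the ball of radius $r$, there are $a_l\in A$ with $\langle u,a_l\rangle\to r^2$. Hence

$$
\|a_l-u\|^2\le2r^2-2\langle u,a_l\rangle\to0 .
$$

Write $a_l=(1-1/m_l)s_lf_{m_l}$. From $\|a_l\|\to r$ we get $m_l\to\infty$, and thus $s_lf_{m_l}\to u$. This contradicts separation.

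**Case 2: all these products are totally bounded modulo $S$.**

*Step 1: an $S$-null sequence that lowers the loss.* Since $\pi Sy=S\pi y$, the pair $(B,S)$ is admissible for the group $S$ in place of $G$. Moreover, some $\pi Gy$ is not totally bounded modulo $S$. Otherwise every product of projected orbits would lie arbitrarily close to a finite union of products of $S$-orbits in $B$, and $(B,S)$ would be admissible for $G$.

Fix such a $y$ and let $C=\overline{\operatorname{conv}}(\pi Gy)$, which is weakly compact. For $u\in B$, put

$$
F(u)=\operatorname d_G([y],[u])^2-\|y\|^2=\|u\|^2-2\max_{c\in C}\langle u,c\rangle . \tag{5}
$$

Take a separated sequence $(c_m)$ in $\pi Gy$. Apply Lemma 2.4 with $S$ in place of $G$, and replace $c_m$ by $s_mc_m$. The sequence is still separated and lies in $\pi Gy$, and there is $c_\infty\in B$ such that $e_m=c_m-c_\infty$ is $S$-null. By separation, we may assume $\|e_m\|\to\rho>0$. Then $\langle e_m,c_m\rangle\to\rho^2$, so $\limsup_mF(e_m)\le-\rho^2$.

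*Step 2: the model.* The sets

$$
T_N=\overline{\operatorname{conv}}\Big(\{0\}\cup\bigcup_{m\ge N}Se_m\Big)
$$

are decreasing, weakly compact, convex and $S$-invariant. Since $(e_m)$ is $S$-null,

$$
\lim_{N\to\infty}\ \sup_{u\in T_N}|\langle u,b\rangle|=0\qquad\text{for every }b\in B. \tag{6}
$$

The numbers $\mu_N=\inf_{T_N}F$ increase to a limit $\mu\le-\rho^2<0$. Put

$$
D=1+\operatorname{diam}T_1,\qquad\varepsilon_N=2^{-N},\qquad\eta_N=\frac{\varepsilon_N^2}{8D^2}.
$$

Keeping these constants, replace $(T_N)$ by a subsequence so that $\mu-\mu_N\le\eta_N$ for all $N$.

Let $\Theta$ consist of all $(u,v)\in B^2$ for which there are points $u_N\in T_N$ and weights $\alpha_N\ge0$ with $\sum_N\alpha_N\le1$ such that

$$
u=\sum_N\alpha_Nu_N\qquad\text{and}\qquad\|v\|\le1-t,\quad\text{where }t=\sum_N\alpha_N\varepsilon_N .
$$

This set is convex and $S$-invariant because the $T_N$ are. To see that it is closed, take a convergent sequence in $\Theta$. Along a diagonal subsequence, each weight $\alpha_N$ converges and each point $u_N$ converges weakly in $T_N$. The limiting weights sum to at most one. By (6), the series for $\langle u,b\rangle$ has uniformly small tails for each $b\in B$, and so does the series for $t$. Both series therefore pass to the limit, and the limit of the sequence lies in $\Theta$.

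*Step 3: there is no minimizer.* Take the responses $y$ and $2b$, where $b\in B$ is a unit vector. If $\|v\|\le1-t$, then $\operatorname d_G([2b],[v])\ge1+t$, with equality for $v=(1-t)b$. A minimizer of $L$ on $\Theta$ would thus give weights and points that minimize

$$
J=F(u)+(1+t)^2 .
$$

Putting all weight on the index $N$ and letting $N\to\infty$ shows that $\inf J\le\mu+1$. At the minimizer we therefore have

$$
F(u)+2t\le\mu<0. \tag{7}
$$

In particular $u\ne0$, so there is a smallest $j$ with $\alpha_j>0$. Then $u\in T_j$, so $F(u)\ge\mu-\eta_j$. Now (7) gives $2t\le\eta_j\le\varepsilon_j$.

For $\tau\in[-\alpha_j,1]$, the weights $(1-\tau)\alpha_N+\tau\mathbf 1_{\{N=j\}}$ are nonnegative and sum to at most one. They replace $u$ by $u+\tau h$, where $h=u_j-u$, and $t$ by $t+\tau(\varepsilon_j-t)$. Let $c$ attain the maximum in (5) at $u$, and put $\xi=2\langle u-c,h\rangle$. Since $\|h\|\le D$,

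$$
F(u+\tau h)\le F(u)+\tau\xi+\tau^2D^2\qquad\text{for all }\tau\in\mathbb R. \tag{8}
$$

The change in $J$ is therefore at most $\tau\big(\xi+2(1+t)(\varepsilon_j-t)\big)+O(\tau^2)$. It must be nonnegative for small $\tau$ of either sign, so

$$
\xi=-2(1+t)(\varepsilon_j-t)\le-\varepsilon_j .
$$

Finally take $\tau=\varepsilon_j/(2D^2)\in(0,1)$. Then $u+\tau h\in T_j$, and (7) and (8) yield

$$
\mu_j\le F(u+\tau h)\le\mu-\frac{\varepsilon_j^2}{4D^2}=\mu-2\eta_j .
$$

This contradicts $\mu-\mu_j\le\eta_j$. Together, the two cases show that statement 3 implies statement 1.

**Linear models for $S=\{\mathrm{id}\}$.**

Now some $\pi Gy$ is not relatively compact. Let $C=\overline{\operatorname{conv}}(\pi Gy)$. Choose an orthonormal basis $(b_i)$ of $B$, and let $\pi_M$ be the projection onto the closed span of $\{b_i:i\ge M\}$. As $C$ is bounded but not compact,

$$
\rho^2:=\lim_{M\to\infty}\sup_{c\in C}\|\pi_Mc\|^2>0 .
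$$

Put $w_N=1-2^{-N}$. We construct orthonormal vectors $e_1,e_2,\dots$, each a finite combination of the $b_i$, together with

$$
Q_N(c)=\sum_{j=1}^Nw_j\langle c,e_j\rangle^2,\qquad a_N=\lim_{M\to\infty}\sup_{c\in C}\big(Q_N(c)+\|\pi_Mc\|^2\big).
$$

The suprema are nonincreasing in $M$, and $\rho^2=a_0\le a_1\le\cdots$. Given $e_1,\dots,e_{N-1}$, choose $M_N$ so large that $\pi_{M_N}$ annihilates them and

$$
\sup_{c\in C}\big(Q_{N-1}(c)+\|\pi_{M_N}c\|^2\big)\le a_{N-1}+8^{-N}\rho^2 . \tag{9}
$$

The left side is at least $a_{N-1}$. We can therefore choose a unit vector $e_N$, a finite combination of the $b_i$ with $i\ge M_N$, such that

$$
\sup_{c\in C}\big(Q_{N-1}(c)+\langle c,e_N\rangle^2\big)\ge a_{N-1}-1/N .
$$

Let $Q=\lim_NQ_N$ and $a=\sup_CQ\le\|y\|^2$. Then $a\ge w_N(a_{N-1}-1/N)$ for all $N$. Letting $N\to\infty$ and using monotonicity gives $a\ge a_N\ge\rho^2$ for all $N$.

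We claim that $Q$ does not attain the value $a$ on $C$. Suppose that $Q(c)=a$. All $e_j$ with $j\ge N$ lie in the range of $\pi_{M_N}$, so Bessel's inequality and (9) give

$$
a\le Q_{N-1}(c)+\|\pi_{M_N}c\|^2-2^{-N}\langle c,e_N\rangle^2\le a+8^{-N}\rho^2-2^{-N}\langle c,e_N\rangle^2 .
$$

Thus $\langle c,e_N\rangle^2\le4^{-N}\rho^2$ for every $N$. Summing gives $Q(c)\le\rho^2/3<a$, a contradiction.

Let $E$ be the closed span of the $e_N$, and define a bounded operator on $E$ by $Te_N=(w_N^{-1}-1)^{1/2}e_N$. Its graph $\Theta=\{(u,Tu):u\in E\}$ is a closed linear subspace of $B^2$. For the responses $y$ and $0$, completing the square gives

$$
L(u,Tu)-\|y\|^2=\min_{c\in C}\Big(\sum_Nw_N^{-1}\big(\langle u,e_N\rangle-w_N\langle c,e_N\rangle\big)^2-Q(c)\Big).
$$

The infimum over $u\in E$ is $-a$. A minimizer would provide $c\in C$ with $Q(c)=a$, so there is none. Hence statement 4 implies statement 1. ∎

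### A.4 Proof of Theorem 2.5

Use the coordinates of Appendix A.2, and write $\mathbb P_n$ for the empirical average. For each $j$ and each $l\ge1$, choose a measurable function $V_{j,l}$ of $(X,Y)$ with finitely many values such that $\mathbb E\|z_j(X)Y-V_{j,l}\|<1/l$. With probability one, no $X_i$ falls in the deleted null set and the following hold.

(a) $\sup_{\|\varphi\|_{\mathcal L}\le1}\big|\mathbb P_n\|\varphi(X)\|^2-\|\varphi\|_{\mathcal L}^2\big|\to0$. To see this, expand the square and apply the strong law to the finitely many integrable variables $z_jz_{j'}$, $\langle f_i,f_{i'}\rangle$ and $z_jf_i$, the last of which are $\mathcal Y$-valued.

(b) $\mathbb P_n(\kappa(X)\|Y\|)\to C_0$, and $\mathbb P_n\sigma(\varphi(X),Y)\to\mathbb E\sigma(\varphi(X),Y)$ for every $\varphi\in\mathcal L$. The strong law gives the latter on a countable dense set, and (1) extends it to $\mathcal L$.

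(c) $\limsup_n\mathbb P_n\|z_j(X)Y-V_{j,l}\|\le1/l$ for all $j$ and $l$.

Fix such an outcome. By (a), the empirical and population norms on $\mathcal L$ are equivalent for large $n$. Then $\Phi$ is also a $(B,S)$-model for the empirical distribution, and Theorem 2.3 proves the first assertion.

For the second, take $\varphi^*\in\Phi^*$ and $\chi_n\in\Phi_n$ with $\chi_n\to\varphi^*$. By (a), (b) and (1), we have $\Psi_n(\chi_n)\to\Psi(\varphi^*)$. Hence

$$
\limsup_n\Psi_n(\hat\varphi_n)\le\min_\Phi\Psi. \tag{10}
$$

For large $n$, we also have $\Psi_n(\varphi)\ge\frac12\|\varphi\|_{\mathcal L}^2-2(C_0+1)\|\varphi\|_{\mathcal L}$ on $\mathcal L$. So $(\hat\varphi_n)$ is bounded.

Every subsequence therefore has a further subsequence along which $s_n\hat\varphi_n$ has a decomposition (3), with weak limit $\varphi\in\Phi$. Along it,

$$
\mathbb P_n\,\nu(r_{n,j},z_j(X)Y)\le\max_{v\in\operatorname{range}V_{j,l}}\nu(r_{n,j},v)+\|r_{n,j}\|\;\mathbb P_n\|z_j(X)Y-V_{j,l}\| .
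$$

Let first $n\to\infty$ and then $l\to\infty$. By (c), the left side tends to zero. Together with (4), (a) and (b), this gives

$$
\Psi_n(\hat\varphi_n)=\Psi_n(s_n\hat\varphi_n)=\Psi(\varphi)+\|s_n\hat\varphi_n-\varphi\|_{\mathcal L}^2+o(1).
$$

By (10), we get $\varphi\in\Phi^*$ and $\|\hat\varphi_n-s_n^{-1}\varphi\|_{\mathcal L}\to0$. Since $s_n^{-1}\varphi\in\Phi^*$ and the first subsequence was arbitrary, the assertion follows. ∎

### A.5 Proof of Corollary 2.6

By Theorems 2.3 and 2.5, it suffices to show that $(\mathcal Y,G)$ is admissible exactly when $G$ is Roelcke precompact.

Suppose that $G$ is Roelcke precompact. Given $u\in\mathcal Y^{n-1}$, $v\in\mathcal Y$ and $\varepsilon>0$, consider the symmetric neighborhood

$$
U=\{g:\|gu-u\|<\varepsilon,\ \|gv-v\|<\varepsilon\},
$$

and write $G=UFU$ with $F$ finite. If $g=afb$ with $a,b\in U$ and $f\in F$, then $a^{-1}(u,gv)=(a^{-1}u,fbv)$ lies within $2\varepsilon$ of $(u,fv)$. So $Gu\times Gv$ is totally bounded modulo $G$. Admissibility follows by induction on $n$, because by the induction hypothesis a product of $n-1$ orbits lies arbitrarily close to finitely many diagonal orbits $Gu$.

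Conversely, suppose that $(\mathcal Y,G)$ is admissible. The sets $U=\{g:\|gu-u\|<\varepsilon\}$, with $u\in\mathcal Y^n$, $n\ge1$ and $\varepsilon>0$, form a base of symmetric neighborhoods of the identity. The set $\{(u,gu):g\in G\}$ lies in a product of $2n$ orbits. Hence there is a finite $F\subseteq G$ such that each $g\in G$ admits $a\in G$ and $f\in F$ with $\|au-u\|<\varepsilon$ and $\|agu-fu\|<\varepsilon$. Then $g=a^{-1}f(f^{-1}ag)\in UFU$. ∎

### A.6 Proof of Corollary 2.7

If $\dim B<\infty$, bounded subsets of $B^n$ are totally bounded, so $(B,S)$ is admissible. Suppose now that $(B,S)$ is admissible and $\dim B=\infty$.

The functions $\sqrt{\dot\gamma}$ include all smooth positive functions of unit norm, and these are dense among the nonnegative functions of unit norm. Let $y_i$ be the constant function equal to the $i$-th basis vector of $\mathbb R^d$. The $i$-th coordinate $q_i$ of any $q\in\mathbb L_2$ then satisfies

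$$
\nu(q,y_i)\ge\max(\|q_i^+\|,\|q_i^-\|)\ge\|q_i\|/\sqrt2 .
$$

Thus $\Gamma$-null sequences tend to zero in norm. By Lemma 2.4, every sequence of unit vectors in $B$ has a subsequence that converges in norm to a unit vector after re-parametrization.

Put $c_q(t)=\int_0^tq|q|$ and $\ell_q(t)=\int_0^t|q|^2$. Both depend continuously on $q$ in the supremum norm, and

$$
|c_q(t)-c_q(t')|\le|\ell_q(t)-\ell_q(t')|. \tag{11}
$$

The quantity $\|c_q\|_\infty$ is continuous, $\Gamma$-invariant and positive for $q\ne0$. By the previous paragraph, it is bounded away from zero on the unit sphere of $B$. We contradict this with the Borsuk–Ulam theorem, in the spirit of Hobby and Rice (1965).

Fix $n$. For a unit vector $q$ and $j=1,\dots,n$, let $P_j(q)=c_q(t)$, where $t$ is any time with $\ell_q(t)=j/n$. By (11), this is well defined and

$$
|P_j(q)-P_j(q')|\le\|c_q-c_{q'}\|_\infty+\|\ell_q-\ell_{q'}\|_\infty .
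$$

So $(P_1,\dots,P_n)$ is a continuous odd map into $\mathbb R^{nd}$. It has a zero $q$ on the unit sphere of any $(nd+1)$-dimensional subspace of $B$. The curve $c_q$ returns to the origin after each arc of length $1/n$, so $\|c_q\|_\infty\le1/n$. As $n$ was arbitrary, this is a contradiction.

The last assertion of the corollary follows from the equivalence of statements 1 and 4 in Theorem 2.3. ∎

### A.7 Proof of Theorem 3.1

The diagonal action on each power of $\mathcal Y$ is again of shift type, and we define $\sigma$ there in the same way. Since some sequence in $G$ tends weakly to zero, $\sigma\ge0$. Passing to a subsequence of a maximizing sequence shows that

$$
\sigma(u,v)=\max\{\langle u,a\rangle:a\in Gv\cup\{0\}\}. \tag{12}
$$

Hence the supremum over $Gv$ is attained exactly when $\langle u,gv\rangle\ge0$ for some $g$. This shows that statements 3 and 4 are equivalent. Statement 2 is a special case of statement 1.

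**Statement 2 implies statement 4.** Suppose that $\langle u,gv\rangle<0$ for all $g$, and let $Y$ be uniform on $\{u,v\}$. The risk of a constant predictor is

$$
\Psi(\beta)=\|\beta\|^2-\sigma(\beta,u)-\sigma(\beta,v).
$$

Taking $\beta=(u+g_nv)/2$ with $g_n\rightharpoonup0$ shows that $\inf\Psi\le-(\|u\|^2+\|v\|^2)/4$. On the other hand, for any $\beta$, equation (12) gives $a\in Gu\cup\{0\}$ and $b\in Gv\cup\{0\}$ with

$$
\Psi(\beta)=\|\beta\|^2-\langle\beta,a+b\rangle\ge-\tfrac14\|a+b\|^2>-\tfrac14(\|u\|^2+\|v\|^2).
$$

The last inequality is strict because $u,v\ne0$, and because $\langle a,b\rangle<0$ when $a$ and $b$ are both nonzero. So $[u]$ and $[v]$ have no Fréchet mean.

**Statement 4 implies statement 1.** Make the $z_j(X)$ orthonormal. Put $K=(\mathcal Y^m)^p$ and $W=(z_j(X)Y)_{j\le p}\in K$. Then $\mathbb E\|W\|<\infty$, and in terms of the coefficient vector $\beta\in K$,

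$$
\Psi(\beta)=\|\beta\|^2-2\,\mathbb E\,\sigma(\beta,W).
$$

Let $(\beta_n)$ be a minimizing sequence. It is bounded.

*Step 1: profiles.* We find a subsequence and $w_1,w_2,\ldots\in K$ such that

$$
\sum_i\|w_i\|^2\le\liminf_n\|\beta_n\|^2\qquad\text{and}\qquad\limsup_n\sigma(\beta_n,y)\le\sup_i\sigma(w_i,y)\quad\text{for all }y\in K. \tag{13}
$$

Call two sequences $(g_n)$ and $(h_n)$ in $G$ *divergent* if $g_nh_n^{-1}\rightharpoonup0$. Starting with $i=0$, suppose we have pairwise divergent sequences $(g_n^l)_n$, $l\le i$, with $g_n^l\beta_n\rightharpoonup w_l$ along the current subsequence. Consider the weak limits of $g_n\beta_n$ along further subsequences, where $(g_n)$ is divergent from all these sequences. Let $\rho_i$ be the supremum of their norms, with $\sup\emptyset=0$.

If $\rho_i=0$, stop and set all remaining $w_l$ to zero. Otherwise choose such a limit $w_{i+1}$ with $\|w_{i+1}\|\ge\rho_i/2$, together with its subsequence and its sequence $(g_n^{i+1})$. If the process does not stop, pass to the diagonal subsequence.

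For each stage $i$ that is reached, divergence gives

$$
0\le\Big\|\beta_n-\sum_{l\le i}(g_n^l)^{-1}w_l\Big\|^2=\|\beta_n\|^2-\sum_{l\le i}\|w_l\|^2+o(1).
$$

This proves the first part of (13), and it follows that $\inf_i\rho_i=0$.

Given $y$, choose a further subsequence and $g_n\in G$ such that $g_n\beta_n\rightharpoonup w$ and $\langle w,y\rangle$ equals the upper limit in (13). By another diagonal argument, we may assume that each sequence $g_n(g_n^l)^{-1}$ either tends weakly to zero or converges strongly in $G$. If one of them converges strongly to $g\in G$, its inverses converge strongly to $g^{-1}$, so $w=gw_l$. Otherwise $\|w\|\le\rho_i$ for all $i$, so $w=0$. Since $\sigma\ge0$, the second part of (13) holds in either case.

*Step 2: reassembling.* By (13) and Fatou's lemma, with a multiple of $\|W\|$ as integrable bound,

$$
\inf\Psi\ge\sum_i\|w_i\|^2-2\,\mathbb E\sup_i\sigma(w_i,W).
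$$

The supremum is attained, because $0\le\sigma(w_i,W)\to0$. Let $A_i$ be the event that $i$ is the first index attaining it, and put

$$
h_i(\beta)=\mathbb E\big(\mathbf 1_{A_i}\sigma(\beta,W)\big).
$$

Each $h_i$ is continuous, sublinear and $G$-invariant. The Hahn–Banach theorem gives $c_i\in K$ with $\langle c_i,\cdot\rangle\le h_i$ and $\langle c_i,w_i\rangle=h_i(w_i)$. Then $\|c_i\|\le\mathbb E(\mathbf 1_{A_i}\|W\|)$, so $\sum_i\|c_i\|<\infty$. Moreover,

$$
\inf\Psi\ge\sum_i\big(\|w_i\|^2-2\langle c_i,w_i\rangle\big)\ge-\sum_i\|c_i\|^2 .
$$

Using statement 4, choose $g_i\in G$ successively so that $\langle\sum_{l<i}g_lc_l,\,g_ic_i\rangle\ge0$. The series $c=\sum_ig_ic_i$ converges absolutely, and $\|c\|^2\ge\sum_i\|c_i\|^2$. By invariance of the $h_i$,

$$
\|c\|^2=\sum_i\langle c_i,g_i^{-1}c\rangle\le\sum_ih_i(c)=\mathbb E\,\sigma(c,W).
$$

Therefore $\Psi(c)\le-\|c\|^2\le-\sum_i\|c_i\|^2\le\inf\Psi$, and $c$ is a minimizer. ∎
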